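# Paying for Model Uncertainty Once: *A Switch Distribution for Arbitrary Parameters*

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential prediction with logarithmic loss, not knowing the model costs the code length of that model, and the cost is incurred once. For estimating a parameter, the known general bounds multiply the risk by a code length at every sample size. At a fixed sample size this cannot be improved. We show that in cumulative risk the cost is incurred only once for these problems too.

We replace Bayes' rule in the switch distribution by the equilibrium of a game that compares models two at a time. The resulting oracle inequality holds for any squared metric loss, for non-nested models of unequal complexity, and for oracles that switch between models. No likelihood is needed.

One consequence concerns i.i.d. data and an arbitrary bounded parameter. Let $1=s_1\le s_2\le\cdots$, and suppose that for all $l\le k$ the parameter can be estimated with risk $s_k/n$ on the union of models $l$ and $k$. Then a single estimator has cumulative risk $O(s_k\ln(2Nks_k))$ on model $k$, for all $k$ and all horizons $N$. We also obtain leading constant one when unbiased comparisons are available, and prove a Kraft inequality showing that the code lengths are necessary.

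## 1 Introduction: The Price of Not Knowing the Model

We are given a list of models $\mathcal M_1,\mathcal M_2,\ldots$ and want to estimate a parameter $\psi(P)$ of the unknown distribution $P$. Examples are a treatment effect, the value of a regression function at a point, and the performance of the best of many policies. How much do we lose by not knowing which model is appropriate?

If the goal is to predict the data, there is a very general answer. Bayesian model averaging adds $\ln(1/\pi(k))$ to the cumulative Kullback–Leibler risk of model $k$, where $\pi$ is the prior. The switch distribution of van Erven, Grünwald and de Rooij (2008) does the same for sequences of models, and those authors use it to combine consistency with optimal rates. They suggest that this is compatible with the impossibility theorem of Yang (2005) because cumulative risk holds $P$ fixed while the sample size varies.

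Their argument needs a loss that is observed and that factorizes over outcomes. The error in estimating $\psi(P)$ is never observed, and the models may be so large that the data cannot be predicted at any useful rate. The theory for parameters has therefore been developed one sample size at a time. It contains two unavoidable factors: the logarithm of the number of models (Cai and Low, 2004), and the logarithm of the ratio between their variances (Lepski, 1990). We show that both become one-time charges when $P$ is held fixed.

### 1.1 Paying Once

Let $X_1,X_2,\ldots$ be i.i.d. $N(\theta,I_K)$ and let $\psi=\sum_k\theta_k$. Model $k$ states that all coordinates of $\theta$ except the $k$th vanish. If $k$ is known, the mean squared error is $1/n$. If it is not, the minimax risk is at least $(\ln K)/(9n)$ for every $n$ (Theorem 7). The sum of the minimax risks up to $N$ is thus at least
$$\tfrac19\,\ln K\cdot\ln N .$$
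Yet one estimator has risks whose sum over $2\le n\le N$ is at most
$$1+\ln N+8\ln K,$$
uniformly over all $K$ models (Theorem 6). The product has become a sum.

In this example the reason is simple: a nonzero coordinate is troublesome only while it is near the detection threshold. In general, many false models may mislead us in succession. There may be no score by which all models can be ranked, and comparisons between pairs may be cyclic. Moreover, a complex model that is chosen with tiny probability can ruin the risk under a simple one.

We overcome these difficulties with a prior on sequences of models, updated by a rule that uses only pairwise comparisons. Whenever the weighted estimates are poor, an adequate model gains log-weight in proportion to their error, up to a noise term. Its weight cannot exceed one, so these gains add up to at most its code length.

### 1.2 Organization

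Section 2 defines the pairwise switch distribution, and Section 3 proves its oracle inequality (Theorem 3). Section 4 derives risk bounds for arbitrary models (Theorem 4), for nonparametric estimation with variable selection (Theorem 5), and with leading constant one (Theorem 6). Section 5 proves a converse (Theorem 7). Section 6 discusses computation, Section 7 reviews earlier work, and Section 8 concludes. The proofs of Lemma 1 and Theorems 4 and 5 are in Appendix A.

## 2 The Switch Distribution for Parameter Estimation

### 2.1 Preliminaries

Data arrive in rounds $t=1,2,\ldots$, and $\mathcal F_t$ is the information available after round $t$. Independence is not assumed until Section 4. The target $\psi$ lies in a separable metric space $\mathcal A$. Reporting $a$ in round $t$ costs $d_t^2(a,\psi)$, where the metric $d_t$ may depend on the round.

In round $t$ we consider a finite set $\mathcal K_t$ of model indices. Each index $k$ has a known *scale* $V_k>0$, which plays the role of a variance.

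### 2.2 Estimates and Referees

Each $k\in\mathcal K_t$ supplies an estimate $Y_{t,k}$. Each pair $k,l\in\mathcal K_t$ supplies a further estimate $J_{t,kl}=J_{t,lk}$, which we call its *referee*. All of these are $\mathcal F_t$-measurable. The referee should be accurate when at least one of its two models is adequate.

**Definition 1.** Let $\zeta\ge0$ be an $\mathcal F_t$-measurable random variable. Index $k$ is *accurate to within $\zeta$* in round $t$ if $d_t(Y_{t,k},\psi)\le\zeta$ and
$$
E\left[\exp\frac{\big(d_t(J_{t,kl},\psi)-\zeta\big)_+^2}{V_l}\;\middle|\;\mathcal F_{t-1}\right]\le2
\qquad\text{for all } l\in\mathcal K_t. \tag{1}
$$

The variable $\zeta$ contains the bias and the noise of model $k$, and is unknown to the statistician. Condition (1) says that allowing for model $l$ as well adds noise on the scale of $l$. Nothing is required of pairs that do not contain $k$.

Referees arise in three familiar ways.

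- For nested models, use the estimate of the larger model.
- For models of equal scale, use an estimator that is sub-Gaussian on $\mathcal M_k\cup\mathcal M_l$.
- For commuting linear smoothers $S_k$ and $S_l$, use $S_k+S_l-S_kS_l$.

We compare two estimates by their distances to their referee:
$$
A_t(k,l)=d_t^2(Y_{t,l},J_{t,kl})-d_t^2(Y_{t,k},J_{t,kl}). \tag{2}
$$
The matrix $A_t$ is antisymmetric, and a positive entry favours $k$ over $l$.

### 2.3 The Pairwise Switch Distribution

A *payoff function* on a finite set $\mathcal K$ is a continuous map $F$ from probability vectors on $\mathcal K$ to $\mathbb R^{\mathcal K}$ such that, for all $w$ and $w'$,
$$
\langle w,F(w)\rangle=0,\qquad \langle w-w',F(w)-F(w')\rangle\le0. \tag{3}
$$
Multiplication by an antisymmetric matrix is an example.

**Lemma 1.** *Let $F$ be a payoff function and let $q\ge0$ be a nonzero vector. There is a unique probability vector $w$ such that, for some $\mu\in\mathbb R$,*
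$$
w(k)=q(k)\exp\frac{F(w)_k+\mu}{V_k}\qquad\text{for all }k. \tag{4}
$$

A *prior* consists of nonnegative initial weights $\pi_1(k)$ on $\mathcal K_1$ and nonnegative transition weights $\pi_t(l\mid k)$ from $\mathcal K_{t-1}$ to $\mathcal K_t$. They need not sum to one. The weight of a sequence $k^T=(k_1,\ldots,k_T)$ is
$$\pi(k^T)=\pi_1(k_1)\prod_{t=2}^T\pi_t(k_t\mid k_{t-1}).$$
We assume that some sequence of each length has positive weight.

**Definition 2 (Pairwise switch distribution).** Put $q_1=\pi_1$. In round $t$:

1. *Comparison update.* Let $w_t$ solve (4) with $q=q_t$ and $F(w)=\frac16A_tw$.
2. *Share update.* Put $q_{t+1}(l)=\sum_kw_t(k)\,\pi_{t+1}(l\mid k)$.

The *switch estimator* reports $Y_{t,l}$, with $l$ drawn from $w_t$. Its loss, averaged over this draw, is
$$\ell_t=\sum_lw_t(l)\,d_t^2(Y_{t,l},\psi).$$

Suppose that $V_k\equiv1$ and that $F(w)=Aw$ for a matrix of log-likelihood ratios $A(k,l)=\ln(p_k(x)/p_l(x))$. Then (4) is Bayes' rule, and the two updates compute the posterior of a switch distribution in the original sense.

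Randomization is inessential. In a normed space, the $w_t$-average of the estimates has loss at most $\ell_t$. In any metric space, one may select the index $\hat l$ that minimizes $\sum_lw_t(l)d_t^2(Y_{t,\hat l},Y_{t,l})$. This minimum is at most the $w_t$-average over $\hat l$, which is at most $4\ell_t$. The triangle inequality in $L^2(w_t)$ then gives
$$
d_t^2(Y_{t,\hat l},\psi)\le9\ell_t. \tag{5}
$$

## 3 The Oracle Inequality

An *oracle* is a sequence of indices $k_t\in\mathcal K_t$ with $k_t$ measurable with respect to $\mathcal F_{t-1}$. It may depend on the true distribution. We restrict the prior by a Kraft inequality in which each model is weighted by its scale:
$$
\sum_l\pi_t(l\mid k)\,V_l\le\tfrac12V_k\qquad\text{for all }k\text{ and }t\ge2. \tag{6}
$$
We also write $\bar V_0=2\sum_k\pi_1(k)V_k$.

The following lemma holds for every data sequence.

**Lemma 2.** *(a) If $w$ solves (4) and $q(k)>0$, then for all real numbers $z_l$,*
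$$
F(w)_k+\sum_lw(l)V_lz_l\;\le\;V_k\ln\frac{w(k)}{q(k)}+\sum_lV_l\big(q(l)e^{z_l}-w(l)\big). \tag{7}
$$
*(b) If $\pi(k^T)>0$, then, whatever payoff functions are used in Definition 2,*
$$\sum_{t=1}^T\ln\frac{w_t(k_t)}{q_t(k_t)}\le\ln\frac1{\pi(k^T)} .$$

*Proof.* (a) We may restrict all sums to the common support of $q$ and $w$. There (4) reads $V_l\ln(w(l)/q(l))=F(w)_l+\mu$. Averaging with weights $w(l)$ and using (3) gives $\mu=\sum_lw(l)V_l\ln(w(l)/q(l))$. The left side of (7) therefore equals
$$V_k\ln\frac{w(k)}{q(k)}+\sum_lV_l\,w(l)\ln\frac{q(l)e^{z_l}}{w(l)} .$$
Now apply $\ln x\le x-1$.

(b) For $t\ge2$ we have $q_t(k_t)\ge w_{t-1}(k_{t-1})\pi_t(k_t\mid k_{t-1})$. The sum is thus at most $\ln(w_T(k_T)/\pi(k^T))$, and $w_T(k_T)\le1$. ∎

**Theorem 3 (Oracle inequality).** *Suppose the prior satisfies (6). Let $k_1,\ldots,k_T$ be an oracle with $V_{k_1}\le\cdots\le V_{k_T}$, such that $k_t$ is accurate to within $\zeta_t$ in round $t$. Then*
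$$
E\sum_{t=1}^T\frac{\ell_t}{V_{k_t}}\;\le\;E\left[16\sum_{t=1}^T\frac{\zeta_t^2}{V_{k_t}}+12\ln\frac1{\pi(k^T)}+12\,\frac{\bar V_0}{V_{k_1}}\right]. \tag{8}
$$

*Proof.* We may assume that $\pi(k^T)>0$ almost surely. Fix a round $t$ and write $k=k_t$. Put
$$D_l=d_t(Y_{t,l},\psi),\qquad e_l=d_t(J_{t,kl},\psi),\qquad z_{t,l}=(e_l-\zeta_t)_+^2/V_l .$$
By the triangle inequality,
$$d_t^2(Y_{t,l},J_{t,kl})\ge\tfrac12D_l^2-e_l^2,\qquad d_t^2(Y_{t,k},J_{t,kl})\le2D_k^2+2e_l^2 .$$
Hence
$$
A_t(k,l)\ge\tfrac12D_l^2-2D_k^2-3e_l^2. \tag{9}
$$
Since $D_k\le\zeta_t$ and $e_l^2\le2\zeta_t^2+2V_lz_{t,l}$, it follows that
$$\tfrac16A_t(k,l)+V_lz_{t,l}\ge\tfrac1{12}D_l^2-\tfrac43\zeta_t^2 .$$
Average this over $l$ with weights $w_t$, and apply Lemma 2(a). With $\bar V_t=\sum_lw_t(l)V_l$ and $H_t=\sum_lq_t(l)V_le^{z_{t,l}}$, we obtain
$$\tfrac1{12}\ell_t\le\tfrac43\zeta_t^2+V_{k_t}\ln\frac{w_t(k_t)}{q_t(k_t)}+H_t-\bar V_t .$$
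Divide by $V_{k_t}$, sum over $t$, and apply Lemma 2(b):
$$
\frac1{12}\sum_t\frac{\ell_t}{V_{k_t}}\le\frac43\sum_t\frac{\zeta_t^2}{V_{k_t}}+\ln\frac1{\pi(k^T)}+\sum_t\frac{H_t-\bar V_t}{V_{k_t}}. \tag{10}
$$

It remains to bound the last sum. Both $q_t$ and $k_t$ are $\mathcal F_{t-1}$-measurable. By (1), followed by (6) or the definition of $\bar V_0$,
$$E[H_t\mid\mathcal F_{t-1}]\le2\sum_lq_t(l)V_l\le\bar V_{t-1}.$$
So the expectation of the last sum in (10) is at most the expectation of
$$
\sum_{t=1}^T\frac{\bar V_{t-1}-\bar V_t}{V_{k_t}}
=\frac{\bar V_0}{V_{k_1}}+\sum_{t<T}\bar V_t\Big(\frac1{V_{k_{t+1}}}-\frac1{V_{k_t}}\Big)-\frac{\bar V_T}{V_{k_T}} .
$$
The oracle's scales are nondecreasing, so this is at most $\bar V_0/V_{k_1}$. Multiplying by 12 gives (8). ∎

To interpret the theorem, take a fixed list of models with $V_k\ge1$ and a probability mass function $\nu$. Let $\pi_1(k)=\nu(k)/V_k$ and $\pi_t(k\mid k)=1/2$, with no other transitions. For an oracle that always uses $k$,
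$$
E\sum_{t=1}^T\ell_t\le16\sum_{t=1}^TE\zeta_t^2+12V_k\Big(2+T\ln2+\ln\frac{V_k}{\nu(k)}\Big).
$$
For $T=1$ this has the usual form of an adaptive risk bound, with $\ln(1/\nu(k))$ for multiplicity and $\ln V_k$ for Lepski's factor. Using such a bound separately in each round would charge both terms $T$ times. Here they are charged once.

## 4 Risk Convergence Rates

### 4.1 Preliminaries

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $P$, and fix a metric $d$. The *risk* of an estimator $\hat\psi$ is
$$r_n(P,\hat\psi)=E_P\,d^2\big(\hat\psi(X_1,\ldots,X_n),\psi(P)\big).$$
We compare it with a target rate $\rho_n$ through the sum $\sum_{n\le N}r_n/(n\rho_n)$. For $\rho_n=1/n$ this is the ordinary cumulative risk. In general, a bound of order $\ln N$ means that $r_n/\rho_n$ is bounded on average when $n$ is measured on a logarithmic scale.

Except in Section 4.4, round $t$ uses the $n_t=2^{t-1}$ observations numbered $2^{t-1},\ldots,2^t-1$. Its estimate is reported at the $2n_t$ sample sizes $2^t-1,\ldots,2^{t+1}-2$. Let $R_t$ be the risk of that estimate. If $n\rho_n$ is nondecreasing, then
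$$
\sum_{n=1}^N\frac{r_n}{n\rho_n}\le2\sum_{t=1}^T\frac{R_t}{\rho_{n_t}},\qquad T=\lfloor\log_2(N+1)\rfloor. \tag{11}
$$

### 4.2 Two Models at a Time Are Enough

In the next theorem the models are arbitrary sets of distributions and $\psi$ is an arbitrary map into $\mathcal A$.

**Theorem 4.** *Suppose $d\le1$. Let $g(1)\ge1$, let $ng(n)$ be nondecreasing, and let $1=s_1\le s_2\le\cdots$. Assume that for all $l\le k$ and all $n$, some estimator has risk at most $s_kg(n)$ throughout $\mathcal M_l\cup\mathcal M_k$. Then there is a single estimator $\hat\psi$ such that, for all $k$ and $N$,*
$$
\sup_{P\in\mathcal M_k}\;\sum_{n=1}^N\frac{r_n(P,\hat\psi)}{n\,g(n)}\;\le\;C\,s_k\ln(2Nks_k),
$$
*where $C$ is a universal constant.*

The hypothesis is necessary for ideal adaptation: an estimator with risk $s_kg(n)$ on every $\mathcal M_k$ would serve for all pairs. By the example in Section 1.1, it is not sufficient. The theorem bounds the entire shortfall by a constant factor and the one-time charge $s_k\ln(ks_k)$.

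**Example 1 (The largest of many means).** Let $X_i\in[0,1]^K$, with arbitrary dependence between coordinates, and let $\psi$ be the largest coordinate mean. This could be the accuracy of the best of $K$ classifiers. Let $\mathcal M_k$ state that the maximum is attained at coordinate $k$. On $\mathcal M_k\cup\mathcal M_l$, the larger of the two sample means has risk at most $1/(2n)$. Hence one estimator has cumulative risk at most $C\ln(2NK)$ for every distribution, whatever the gaps or ties between the means.

### 4.3 Example: Nonparametric Estimation with Variable Selection

We now let the oracle switch. Let $f$ be a continuous function on the torus $(\mathbb R/\mathbb Z)^D$ with $|f|\le1$. Suppose it depends on at most $s\le D$ unknown coordinates. The target is $\psi=f(0)$.

We work in the white noise model. For each $h\in L^2$, observation $i$ reveals $X_i(h)=\int fh+W_i(h)$, where the $W_i$ are independent isonormal Gaussian processes.

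Fix even kernels $\kappa_0\equiv1,\kappa_1,\kappa_2,\ldots$ on the circle and a constant $M\ge1$ such that
$$\textstyle\int\kappa_j=1,\qquad\|\kappa_j\|_1\le M,\qquad\|\kappa_j\|_2^2\le M^22^j .$$
Let $b_i(j)=\|f-\kappa_j*_if\|_\infty$, where $*_i$ is convolution in coordinate $i$. For $m\in\mathbb N^D$ write $|m|=\sum_im_i$. The best balance between squared bias and variance, over all choices of variables and bandwidths, is
$$
\rho_n(f)=\min_{m\in\mathbb N^D}\max\big\{b_1(m_1)^2,\ldots,b_D(m_D)^2,\;2^{|m|}/n\big\}.
$$

**Theorem 5.** *There is a switch estimator such that, for every $f$ as above and every $N$,*
$$
\sum_{n=1}^N\frac{r_n(f,\hat\psi)}{n\,\rho_n(f)}\le C\ln(2ND),
$$
*where $C$ depends only on $s$ and $M$.*

The usual bound for a fixed sample size is $r_n/\rho_n=O(\ln(2nD))$, which sums to order $\ln N\cdot\ln(2ND)$. Theorem 5 shows that the ratio is bounded in logarithmic mean, even if $D$ is polynomial in $N$. No regularity of the sequences $b_i$ is assumed.

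For instance, suppose $b_i(j)=O(2^{-j\beta_i})$ for the relevant coordinates, as for anisotropic Hölder functions with de la Vallée Poussin kernels. Then $\rho_n(f)=O(n^{-2\beta/(2\beta+1)})$ with $1/\beta=\sum_i1/\beta_i$. This is the rate for known variables and known smoothness.

### 4.4 The Parametric Case

With unbiased referees the leading constant can be reduced to one. Let $\mathcal A$ be a separable Hilbert space with its usual metric, and use one round per observation. The $Y_{t,k}$ may be any $\mathcal F_{t-1}$-measurable estimates, and the referees use the new observation. Call $k$ *valid* in round $t$ if, for all $l$ and all $\mathcal F_{t-1}$-measurable vectors $u$,
$$
E\big[\exp\langle u,J_{t,kl}-\psi\rangle\mid\mathcal F_{t-1}\big]\le\exp(\sigma^2\|u\|^2/2). \tag{12}
$$

Write $Y_w=\sum_lw(l)Y_{t,l}$. In Definition 2, take $V_k\equiv V=4\sigma^2$ and replace the payoff by
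$$
F(w)_k=\sum_lw(l)\Big(A_t(k,l)+\tfrac12\|Y_{t,k}-Y_w\|^2-\tfrac12\|Y_{t,l}-Y_w\|^2\Big).
$$
The bracket is antisymmetric in $(k,l)$, and $\langle w-w',F(w)-F(w')\rangle=-\|Y_w-Y_{w'}\|^2$. So (3) holds. We report $\hat\psi_t=Y_{w_t}$.

**Theorem 6.** *Suppose that $\pi_1$ and every $\pi_t(\cdot\mid k)$ have total mass at most one. If the oracle's index $k_t$ is valid in each round $t\le T$, then*
$$
E\sum_{t=1}^T\|\hat\psi_t-\psi\|^2\le E\sum_{t=1}^T\|Y_{t,k_t}-\psi\|^2+4\sigma^2\,E\ln\frac1{\pi(k^T)} .
$$

*Proof.* Fix a round, drop the subscript $t$, and put $k=k_t$. Expanding (2) gives
$$A(k,l)=\|Y_l-\psi\|^2-\|Y_k-\psi\|^2-2\langle Y_l-Y_k,J_{kl}-\psi\rangle .$$
Define $z_l$ by
$$Vz_l=2\langle Y_l-Y_k,J_{kl}-\psi\rangle-\tfrac12\|Y_l-Y_k\|^2 .$$
By (12) and $V=4\sigma^2$, we have $E[e^{z_l}\mid\mathcal F_{t-1}]\le1$.

For every vector $a$,
$$\sum_lw(l)\|Y_l-a\|^2=\|Y_w-a\|^2+\sum_lw(l)\|Y_l-Y_w\|^2 .$$
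Using this with $a=\psi$ and with $a=Y_k$, we find
$$F(w)_k+V\sum_lw(l)z_l=\|Y_w-\psi\|^2-\|Y_k-\psi\|^2 .$$
Apply Lemma 2(a). Its last term is $V(\sum_lq(l)e^{z_l}-1)$, which has nonpositive expectation because $\sum_lq(l)\le1$. Summing over $t$ and applying Lemma 2(b) completes the proof. ∎

This is the counterpart, for an unobserved loss, of the oracle approximation lemma of van Erven et al. (2008). To obtain the bound in Section 1.1, let $Y_{t,k}$ be the mean of coordinate $k$ over the first $t$ observations. Let $J_{t,kl}$ be the sum of the coordinates in $\{k,l\}$ of observation $t+1$, so that $\sigma^2=2$. Take the uniform prior on constant sequences.

**Example 2 (Possibly biased sources).** Let $X_i\sim N(\theta,I_D)$. More than half of the coordinates of $\theta$ equal $\psi$, and the others are arbitrary. The models are the subsets $k$ with $|k|>D/2$, so there are exponentially many.

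Any two such subsets intersect. The average of the new observation over $k\cap l$ is therefore a referee with $\sigma^2=1$. Let $Y_{t,k}$ average the past observations over $k$. If $k$ is the set of unbiased coordinates, the uniform prior on constant sequences gives
$$\sum_{n=2}^Nr_n\le\frac{1+\ln N}{|k|}+4D\ln2 .$$
The leading term is that of a statistician who knows the unbiased sources. No lower bound on the nonzero biases is needed.

## 5 Code Lengths Are Necessary

Return to Section 1.1, but let $\psi=\sum_ka_k\theta_k$ with known $a_k>0$. The risk under model $k$, when that model is known, is now $a_k^2/n$.

**Theorem 7.** *Let $\hat\psi$ be any estimator, and let $L_1,\ldots,L_K$ be positive numbers.*

*(a) Suppose that for some $n$ we have $r_n(P,\hat\psi)\le a_k^2L_k/n$ for all $k$ and all $P\in\mathcal M_k$. Then*
$$
\sum_ka_k^2L_k\,e^{-9L_k}\le\min_ka_k^2L_k. \tag{13}
$$

*(b) Suppose that $\sum_{n\le N}r_n(P,\hat\psi)\le a_k^2L_k$ for all $k$ and all $P\in\mathcal M_k$. Then there is a prior for which the switch estimator satisfies the same bounds with $1000L_k$ in place of $L_k$.*

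Thus, in this family, Theorem 3 describes all achievable vectors of worst-case cumulative risks, up to a universal factor.

*Proof.* (a) Let $P_0$ correspond to $\theta=0$, which belongs to every model. Let $P_k\in\mathcal M_k$ have $\theta_k=3\sqrt{L_k/n}$. The assumed risk bounds give
$$|E_0\hat\psi|\le a_k\sqrt{L_k/n},\qquad E_k\hat\psi\ge2a_k\sqrt{L_k/n}.$$
Let $\Lambda_k$ be the likelihood ratio of $P_k$ to $P_0$ for $n$ observations. Under $P_0$, the variables $\Lambda_k-1$ are independent and centred, with variances $e^{9L_k}-1$. Bessel's inequality yields
$$
\sum_k\frac{a_k^2L_k/n}{e^{9L_k}-1}\le\sum_k\frac{\big(E_0[\hat\psi(\Lambda_k-1)]\big)^2}{e^{9L_k}-1}\le E_0\hat\psi^2\le\min_k\frac{a_k^2L_k}n .
$$

(b) A $N(0,\tau^2)$ prior on $\theta_k$ has Bayes risk $a_k^2/(n+\tau^{-2})$ at sample size $n$. Letting $\tau\to\infty$ gives $L_k\ge\sum_{n\le N}1/n\ge\max(1,T\ln2)$, with $T$ as in (11). Also, (13) holds by part (a) with $n=1$.

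In round $t$, let $d_t(a,b)=\sqrt{n_t}\,|a-b|$. Let $Y_{t,k}$ be $a_k$ times the block mean of coordinate $k$. Put $J_{t,kk}=Y_{t,k}$ and $J_{t,kl}=Y_{t,k}+Y_{t,l}$ for $l\ne k$.

A standard normal $Z$ has $Ee^{Z^2/3}=\sqrt3<2$. So under $\mathcal M_k$, Definition 1 holds with $V_l=3a_l^2$ and $\zeta_t=d_t(Y_{t,k},\psi)$, and $E\zeta_t^2=a_k^2$.

Take $\pi_1(k)=e^{-9L_k}$ and $\pi_t(k\mid k)=1/2$, with no other transitions. The constant sequence $k$ has code length at most $10L_k$. By (13), $\bar V_0\le2V_kL_k$. The right side of (8) is therefore at most
$$\tfrac{16}3T+120L_k+24L_k\le152L_k .$$
By (11) with $\rho_n=1/n$, the cumulative risk is at most $912\,a_k^2L_k$. ∎

The form of condition (1) also matters: Theorem 3 becomes false, for any estimator and any universal constants, if $V_l$ in (1) is replaced by $\max(V_k,V_l)$.

To see this, observe a single $X\sim N(\theta,I_K)$ and put $R=\ln K$. Model $0$ has $\theta=0$, $\psi=0$ and scale $3R$. Model $k\ge1$ has $\theta_k=\sqrt R$, all other coordinates zero, $\psi=R$ and scale $1$. Each model reports its own value of $\psi$. The referees $J_{00}=0$, $J_{0k}=\sqrt R\,X_k$ and $J_{kl}=R$ for $k,l\ge1$ satisfy the weakened condition with $\zeta=0$.

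With $\pi_1(0)=1/R$ and $\pi_1(k)=1/K$, the bound (8) would give risk $O(R\ln R)$ under model $0$ and $O(R)$ under the others. But the uniform mixture of models $1,\ldots,K$ has a likelihood ratio with second moment at most $2$ under model $0$. The Cauchy–Schwarz inequality then forces $R-O(\sqrt R)\le O(\sqrt{R\ln R})$, which fails for large $K$. Theorem 4 avoids this obstacle by listing the models in order of scale.

## 6 Computation of the Switch Distribution

Although (4) is a fixed-point equation, solving it is a convex problem. On the support of $q_t$, put
$$\Phi(w)=\sum_kV_k\Big(w(k)\ln\frac{w(k)}{q_t(k)}-w(k)\Big).$$
For the payoff of Definition 2, (4) is the first-order condition for $(w_t,w_t)$ to be a saddle point of
$$(u,w)\mapsto\tfrac16u^\top A_tw+\Phi(w)-\Phi(u).$$
This function is strictly concave in $u$ and strictly convex in $w$. Standard saddle-point methods apply, and one evaluation of the gradient takes $O(|\mathcal K_t|^2)$ operations. With the blocks of Section 4.1, at most $\log_2(N+1)$ such problems are solved up to sample size $N$. Our theorems concern the exact solutions.

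## 7 Relevance and Earlier Work

### 7.1 A Contradiction with Lepski's Result?

Lepski (1990) and Brown and Low (1996) show that adaptive estimation at a point must lose a logarithmic factor. Their least favourable distribution depends on $n$. Our bounds are also uniform over distributions, but the supremum stands outside the sum over sample sizes. Every sample size has a bad distribution, while no distribution is bad at most sample sizes on the logarithmic scale.

This is the distinction between fixed and varying $P$ that van Erven et al. (2008, Section 7.1) proposed in discussing Yang's theorem. For nested exponential families, van der Pas and Grünwald (2018) analyse the switch criterion in the varying-$P$ sense.

At rates $n^{-\gamma}$ with $\gamma<1$, the weights in Section 4.1 cannot be replaced by uniform weights. Averaging the first $N$ estimates would turn such a bound into a bound of the same order at sample size $N$, contradicting Lepski's theorem.

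### 7.2 Earlier Approaches to Adaptive Estimation

The closest statistical results concern one sample size. Goldenshluger and Lepski (2008) select among non-nested kernel estimators using the convolution of each pair. Our referee for kernels is built from their construction. Spokoiny and Willrich (2019) give refined pairwise thresholds for ordered families.

For unions of $K$ convex models, Cai and Low (2004) and Juditsky and Nemirovski (2020) estimate linear functionals at a cost involving $\ln K$. Collier, Comminges and Tsybakov (2017) determine the minimax rate for the sum of a sparse vector. Foster and George (1994) identify the analogous risk inflation in regression. Adding worst-case bounds of this kind over sample sizes repeats their logarithmic factor. Theorems 3–6 remove that repetition.

Estimation by pairwise tests goes back to Le Cam and Birgé; see Birgé (2006). Baraud (2024) builds posterior-like distributions from robust tests, for a fixed sample and losses between distributions. Foster, Han, Qian and Rakhlin (2024) convert offline estimators into online ones for metric-like losses. In their black-box setting the error is multiplied by the logarithm of the class size.

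Two of our auxiliary arguments are adapted from known ones. Step 1 of Appendix A.2 is the multiple-confidence construction of Devroye, Lerasle, Lugosi and Oliveira (2016). Theorem 7(a) is a many-point version of the change-of-measure argument of Brown and Low (1996).

### 7.3 Prediction with Expert Advice

The ingredients of the update have separate histories.

- Share updates are due to Herbster and Warmuth (1998).
- With equal scales, (4) is a logit equilibrium (McKelvey and Palfrey, 1995), or an entropic proximal step for a monotone operator (Nemirovski, 2004).
- Equilibria of antisymmetric games are used for cyclic preferences by Dudík et al. (2015).
- Entropy weighted by scale is used for experts with unequal ranges by Bubeck, Devanur, Huang and Niazadeh (2019).
- The quadratic correction in Section 4.4 is that of $Q$-aggregation (Dai, Rigollet and Zhang, 2012). A remainder $4\sigma^2\ln(1/\pi)$ also occurs in Leung and Barron (2006).

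In prediction with expert advice, the loss of each expert is observed or can be estimated. Here a comparison carries information only when one of its two models is adequate, and we do not know which comparisons those are. The new step is to use the normalizer $\mu$ in (4) to absorb the noise of all referees, on all scales. What remains is $\bar V_{t-1}-\bar V_t$ in expectation, and this telescopes.

## 8 Conclusion and Future Work

The principle that a model costs its code length once is not special to logarithmic loss. It holds for any bounded parameter under squared metric loss, provided that the models can be handled two at a time. Under condition (1) it extends to priors on switching sequences. Three questions remain open.

1. Our bounds allow exponentially many models, but the update handles each model explicitly. The computational question raised by van Erven et al. (2008) for subset selection is therefore not settled here.
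2. The scales $V_k$ are assumed known. It would be useful to estimate them from the data.
3. Theorem 6 has leading constant one, but it uses unbiased referees with a common variance bound. We do not know whether that constant can be combined with the unequal scales of Theorem 3.

## A Proofs

### A.1 Proof of Lemma 1

Restrict to the support of $q$. For each probability vector $w$, exactly one $\mu$ makes the right side of (4) sum to one, and this $\mu$ is continuous in $w$. Brouwer's theorem gives a solution, whose entries are positive.

If $w$ and $w'$ are two solutions, then
$$\sum_kV_k\big(w(k)-w'(k)\big)\ln\frac{w(k)}{w'(k)}=\langle w-w',F(w)-F(w')\rangle\le0 .$$
Every term on the left is nonnegative, so $w=w'$. ∎

For a fixed support, uniqueness and compactness make the solution continuous in $q$ and in $F$, with the uniform norm on $F$. Hence $w_t$ is $\mathcal F_t$-measurable.

### A.2 Proof of Theorem 4

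We construct referees, run one switch distribution for each dyadic bound on $s_k$, and then combine these runs. All constants are universal.

**Step 1: Referees.** Fix $l\le k$, a round $t$, and $P\in\mathcal M_l\cup\mathcal M_k$. Put $h=s_kg(n_t)$ and $\delta_i=2\sqrt{2^ih}$.

For $0\le i<t$, split block $t$ into $2^i$ equal parts and apply the assumed estimator to each. Since $ng(n)$ is nondecreasing, each of these estimates has risk at most $2^ih$. It therefore lies at distance less than $\delta_i$ from $\psi$ with probability at least $3/4$.

Let $B_i$ be the set of points at distance less than $\delta_i$ from more than half of the estimates. It is open and has diameter at most $2\delta_i$. By Hoeffding's inequality, $P(\psi\notin B_i)\le e^{-2^i/8}$. Put $B_t=\mathcal A$, whose diameter is at most $1\le2\delta_t$.

Take the least $i$ for which $B_i\cap\cdots\cap B_t$ is nonempty. Let $J_{t,kl}$ be the first point of a fixed dense sequence that lies in this intersection.

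Let $I$ be the least $i$ with $\psi\in B_i\cap\cdots\cap B_t$. Both $J_{t,kl}$ and $\psi$ lie in $B_I$, so $d^2(J_{t,kl},\psi)\le16\cdot2^Ih$. For $i\ge1$ we have $P(I=i)\le P(\psi\notin B_{i-1})\le e^{-2^i/16}$. Hence
$$Ee^{2^I/32}\le e^{1/32}+\sum_{i\ge1}e^{-2^i/32}<8 .$$
Set $d_t=d/\sqrt{1536\,g(n_t)}$. Jensen's inequality gives
$$
E\exp\big(d_t^2(J_{t,kl},\psi)/s_k\big)\le Ee^{2^I/96}\le2. \tag{14}
$$
We put $Y_{t,k}=J_{t,kk}$. Note that $d_t^2\le n_t$, because $g(n)\ge1/n$.

**Step 2: One level.** For $j\ge0$, run the comparison update with common scale $V=2^j$ on
$$\mathcal K_t=\{k:s_k\le2^j,\ k\le e^{n_t}\}.$$
Use the share update
$$q_t(l)=\tfrac14w_{t-1}(l)+\frac1{4l(l+1)},$$
where $w_0=0$ and $w_{t-1}$ vanishes outside $\mathcal K_{t-1}$. Then $\sum_lq_t(l)\le1/2$. Let $Y_t^{(j)}$ be the selected estimate in (5), and put
$$Q_j(T)=\sum_{t\le T}d_t^2(Y_t^{(j)},\psi).$$

Let $P\in\mathcal M_k$ with $s_k\le2^j$. The rounds in which $k\notin\mathcal K_t$ have $n_t<\ln k$, so they contribute at most $2\ln k$ to $Q_j(T)$.

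In any later round, put $e_l=d_t(J_{t,kl},\psi)$ and
$$z_l=\frac{2e_k^2+3e_l^2}{6V},\qquad\Xi_t=\sum_lq_t(l)e^{z_l}.$$
By (14), Hölder's inequality and independence of the blocks, $E[\Xi_t\mid\mathcal F_{t-1}]\le1$.

Apply (7) with $z_l-\ln\Xi_t$ in place of $z_l$, so that its last sum vanishes. Together with (9), in which $D_k=e_k$, this gives
$$\frac{\ell_t}{12V}\le\ln\frac{w_t(k)}{q_t(k)}+\ln\Xi_t .$$
Over the later rounds up to $T$, the first terms on the right telescope to at most $T\ln4+\ln(k(k+1))$. The products of the $\Xi_t$ form a nonnegative supermartingale. By Ville's inequality they stay below $e^x$ with probability at least $1-e^{-x}$.

Using (5), we conclude that for a constant $c$ and every $x>0$,
$$
P\Big(Q_j(T)\le c\,2^j(T+\ln k+x)\text{ for all }T\ge1\Big)\ge1-e^{-x}. \tag{15}
$$
In particular, $(EQ_j(T)^2)^{1/2}\le C2^j(T+\ln k)$.

**Step 3: Combining the levels.** Let $K_j=\#\{k:s_k\le2^j\}$. If $K_j$ is finite, put
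$$x_j=\ln K_j+2j+1,\qquad U_j(T)=12c\,2^j(T+x_j).$$
We say that *alarm $j$* sounds at the first $T$ for which
$$\sum_{t\le T}d_t^2\big(Y_t^{(j)},Y_t^{(j+1)}\big)>U_j(T).$$
If $K_j$ is infinite, alarm $j$ never sounds. Since $d_t^2\le n_t$, only finitely many alarms can sound by any given round.

Let $\hat\jmath_t$ be one more than the largest alarm that has sounded in rounds $1,\ldots,t$, and zero if there is none. In round $t$ we report $\hat\psi_t=Y_t^{(\hat\jmath_t)}$.

Let $P\in\mathcal M_k$ and $i=\lceil\log_2s_k\rceil$. Suppose $j\ge i$ and $K_j$ is finite. Then $\ln k\le x_j$. Apply (15) at levels $j$ and $j+1$ with $x=x_j$. Outside an event of probability $2e^{-x_j}$, we have $2Q_j(T)+2Q_{j+1}(T)\le U_j(T)$ for all $T$. Hence
$$
P(\text{alarm }j\text{ ever sounds})\le2e^{-x_j}\qquad(j\ge i). \tag{16}
$$

Fix $T$ and put $j^*=\max(i,\hat\jmath_T)$. Then $K_j$ is finite for all $j<j^*$. For $t\le T$,
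$$d_t(\hat\psi_t,\psi)\le d_t\big(Y_t^{(j^*)},\psi\big)+\sum_{j<j^*}\mathbf 1\{\hat\jmath_t\le j\}\,d_t\big(Y_t^{(j)},Y_t^{(j+1)}\big).$$
The rounds with $\hat\jmath_t\le j$ form an initial segment during which alarm $j$ has not sounded. Minkowski's inequality and $U_j\le U_{j+1}/2$ therefore give
$$
\Big(\sum_{t\le T}d_t^2(\hat\psi_t,\psi)\Big)^{1/2}
\le Q_{j^*}(T)^{1/2}+\sum_{j<j^*}U_j(T)^{1/2}
\le Q_{j^*}(T)^{1/2}+4\,U_{j^*-1}(T)^{1/2},
$$
where $U_{-1}=0$. We square this and take expectations, distinguishing two cases.

- The event $j^*=i$ contributes at most $C2^i(T+\ln k+i)$. This follows from (15) and, when $i\ge1$, from $K_{i-1}<k$.
- For $j\ge i$, the event $j^*=j+1$ requires alarm $j$ to sound. By (15), (16) and the Cauchy–Schwarz inequality, it contributes at most
$$C2^j(T+x_j)e^{-x_j/2}\le CT(2j+2)(2/e)^j .$$
Here we used that $(1+x)e^{-x/2}$ decreases for $x\ge1$. These contributions sum to at most a constant times $T$.

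Since $2^i\le2s_k$, we have shown that
$$E\sum_{t\le T}d_t^2(\hat\psi_t,\psi)\le Cs_k\big(T+\ln(ks_k)\big).$$
The theorem follows from (11) with $\rho_n=g(n)$. ∎

### A.3 Proof of Theorem 5

**Estimates and referees.** An index is a triple $k=(S,m,v)$. Here $S$ is a set of $s$ coordinates, $m\in\mathbb N^S$, and $v\ge|m|$ is an integer. Let $\mathcal K_t$ consist of the indices with $v\le t+1$. Put
$$G_k(x)=\prod_{i\in S}\kappa_{m_i}(x_i),\qquad V_k=12M^{4s}2^v .$$
Then $\|G_k\|_1\le M^s$ and $\|G_k\|_2^2\le M^{2s}2^v$.

Let $\bar X_t$ be the average of block $t$, and let $d_t(a,b)=\sqrt{n_t}\,|a-b|$. Define
$$Y_{t,k}=\bar X_t(G_k),\qquad J_{t,kl}=\bar X_t(G_k+G_l-G_k*G_l).$$

The variable $J_{t,kl}-Y_{t,k}$ is normal. Its mean is $\big(G_l*(f-G_k*f)\big)(0)$, which is at most $M^s\|f-G_k*f\|_\infty$ in absolute value. By Young's inequality its variance is at most
$$(1+M^s)^2\|G_l\|_2^2/n_t\le V_l/(3n_t).$$
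Since $Ee^{Z^2/3}<2$ for a standard normal $Z$, index $k$ is accurate to within
$$\zeta_{t,k}=\sqrt{n_t}\,\big(|Y_{t,k}-f(0)|+M^s\|f-G_k*f\|_\infty\big).$$

**The prior.** Transitions keep $S$ fixed. For $m'\ge m$ coordinatewise and $v'\ge v$, put
$$\pi_t\big((S,m',v')\mid(S,m,v)\big)=2^{-s-2}\,2^{-|m'-m|}\,4^{-(v'-v)} .$$
All other transitions have weight zero. Summing the geometric series gives (6). Define $\pi_1(S,m',v')$ by the same formula with $(m,v)=(0,0)$, divided by $\binom Ds$. Then $\bar V_0\le12M^{4s}\le V_k$ for every $k$.

**The oracle.** Write $\rho_n=\rho_n(f)$. By its definition, $\rho_n$ is nonincreasing and $n\rho_n$ is nondecreasing. Also $1/n\le\rho_n\le4$, where the upper bound comes from $m=0$.

Choose a set $S$ of $s$ coordinates containing the relevant ones. Let $k_t=(S,m_t,v_t)$, where
$$m_{t,i}=\min\{j:b_i(j)^2\le\rho_{n_t}\},\qquad v_t=\lceil\log_2(n_t\rho_{n_t})\rceil .$$
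Both $m_t$ and $v_t$ are nondecreasing in $t$. Comparing $m_t$ with a minimizer in the definition of $\rho_{n_t}$ shows that $|m_t|\le v_t$. Moreover $v_t\le t+1$, so $k_t\in\mathcal K_t$. The code length is
$$
\ln\frac1{\pi(k^T)}=\ln\binom Ds+\big((s+2)T+|m_T|+2v_T\big)\ln2\le s\ln D+(s+8)T .
$$

Smoothing one coordinate at a time gives
$$\|f-G_{k_t}*f\|_\infty\le M^s\sum_{i\in S}b_i(m_{t,i})\le sM^s\sqrt{\rho_{n_t}} .$$
Hence $E\zeta_{t,k_t}^2\le CV_{k_t}$. Finally, $V_{k_t}\le24M^{4s}n_t\rho_{n_t}$ and $E\ell_t=n_tR_t$. Theorem 3 now gives
$$\sum_{t\le T}R_t/\rho_{n_t}\le C(T+\ln D),$$
and (11) completes the proof. ∎
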